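# The Resolution Limit for Small Communities in Temporal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community in a temporal network can grow, shrink, and replace its members. We determine how small it can become before no method can find it. We study an $n$-node temporal stochastic block model in which a community of size $m=o(n)$ loses a small fraction $\delta$ of its members in each layer. If $D$ is the Kullback–Leibler divergence between the edge distributions inside and outside the community, there is a sharp threshold at $mD=(e/2)\,\delta\log(n/m)$. At this threshold, the recoverable fraction of the community jumps from $0$ to $2/e$. Above it, the recoverable members are exactly those that stay longer than an explicit time. If the community is large at some time and its size changes gradually, then a polynomial-time algorithm attains the optimal error all the way down to the threshold, without knowing the sizes. This includes sizes at which low-degree polynomials cannot detect a community that is always small. We also prove that posterior samples under the prior of Faust, Amini, and Porter contain the recoverable members down to the same threshold.

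## 1. Introduction

Communities in time-dependent networks rarely keep a fixed size, and an inference method should be able to follow them when they become small. Faust, Amini, and Porter [1] observed that common priors on temporal community assignments [2, 3] put little mass on small and large communities. They proposed a layerwise-exchangeable count-splitting (LECS) prior, and they found in simulations that it improves the inference of unbalanced communities. Their theorems concern the priors themselves, so the inference questions behind their work remain open. How small can an evolving community be if one is to find it? Can an efficient method reach this limit? Does the LECS posterior reach it?

Size limits for particular methods are well known in monolayer networks [4, 5]. Hajek, Wu, and Xu [6] found the information-theoretic limit $mD=2\log(n/m)$ for one hidden community in one graph, and reductions from the planted-clique problem indicate that efficient methods can fall far short of statistical limits [7]. For temporal networks, Ghasemian et al. [8] and Yang, Lin, and Sen [9] studied thresholds for communities that contain a positive fraction of the nodes. Taylor, Caceres, and Mucha [10] derived detectability limits for spectral methods when a small community has fixed members. To our knowledge, no sharp limit was known for a small community whose members change.

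We find this limit, together with the optimal error on both sides of it (Theorem 3.1). We then show that the history of a community can remove the computational barrier: a community that is large at one time can be followed in polynomial time, forward and backward, for as long as it stays above the limit (Theorem 3.2). Finally, we show that samples from the LECS posterior contain the recoverable members at every size above the limit (Theorem 3.4).

Several of our ideas have precedents. The mechanism behind Theorem 3.2 is threshold saturation, which was discovered for spatially coupled codes [11] and has been used as a proof device for matrix estimation [12]. In those settings the coupling is designed, whereas here it comes from the overlapping stays of the members. We propagate a compactly supported subsolution, as in reaction–diffusion theory [13], and we expose edges as in bootstrap percolation [14]. Our optimality proof is an area argument in the style of the Maxwell construction [15]. Lee et al. [16] showed that the recoverable part of a subgraph that is planted in a single graph is a densest part of it. Our "core" is a temporal analogue, although we use neither their result nor their method.

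In Section 2, we fix notation, and in Section 3, we state the model and the results. We solve a continuum version of the problem in Section 4, analyze the algorithm in Section 5, and prove its optimality in Section 6. We treat the LECS prior in Section 7 and conclude in Section 8. The appendices contain two short calculations.

## 2. Notation

A temporal network $A=(A^{(1)},\ldots,A^{(L)})$ is a sequence of simple undirected graphs on $[n]=\{1,\ldots,n\}$. We write $\mathbf 1_S$ for the indicator vector of a set $S$, $\ominus$ for symmetric difference, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{MI}$ for mutual information. The Kullback–Leibler divergence between Bernoulli distributions is $d(x\|y)$.

Limits are as $n\to\infty$, and "whp" means "with probability tending to $1$". We write $c$ and $C$ for positive constants. We write $o_\eta(1)$ for a quantity that vanishes when first $n\to\infty$ and then $\eta\to0$.

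Besides Chernoff and Bernstein bounds, we use two standard inequalities. By *Ville's inequality*, a nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$. By the *Donsker–Varadhan inequality*, $\mathrm{MI}(X;Y)\ge \mathbb E F(X,Y)-\log \mathbb E e^{F(X',Y)}$ for bounded $F$, where $X'$ is a copy of $X$ that is independent of $Y$.

## 3. A Temporal-Network Model with a Small Community

### 3.1. The Generative Model

A community assignment $g$ specifies a set $S_\ell\subseteq[n]$ of *members* in each layer $\ell$. The nodes follow independent copies of a two-state Markov chain. In layer $\ell$, a member leaves with probability $\delta$, and a nonmember joins with probability $\beta_\ell$. The expected size $m_\ell=\mathbb E|S_\ell|$ can therefore change with time. Given $g$, all edges are independent. An edge in layer $\ell$ has probability $p$ if both ends are in $S_\ell$, and it has probability $q$ otherwise.

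Let $\Delta=p-q$ and $D=d(p\|q)$. We define the size scale $m_*$ and the number $h$ by
$$m_*D=\delta h,\qquad h=\log(n/m_*).$$
All parameters can depend on $n$. Throughout, we assume the following.

- **(A1)** $0<q\le 1/2$ and $q<p\le C_0q$ for a constant $C_0$.
- **(A2)** $\delta\to0$, $h\to\infty$, and $\log(2+\delta L)=o(m_*)$.
- **(A3)** $m_\ell\le n/2$ and $\max_\ell|\log(m_\ell/m_{\ell-1})|=o(\delta)$.

Assumption (A3) says that the size changes more slowly than the membership. It still allows the size to change by powers of $n$ over time. It implies that the expected number of nodes that join in layer $\ell$ is $(1+o(1))\delta m_\ell$, so $\beta_\ell\le3\delta m_\ell/n$ for large $n$. To avoid end effects, we extend $g$ to all $\ell\in\mathbb Z$, with $m_\ell$ constant before layer $1$ and after layer $L$.

We measure time in units of $1/\delta$ layers. A *stay* is a maximal interval of layers in which a node is a member. For $r,s=O(1/\delta)$, a member in layer $\ell$ is a member in all of the layers $\ell-r,\ldots,\ell+s$ with probability
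$$\frac{m_{\ell-r}}{m_\ell}(1-\delta)^{r+s}=e^{-\delta(r+s)}+o(1).\tag{3.1}$$
The elapsed and remaining parts of its stay thus converge to independent standard exponential variables. In particular, the stay lasts longer than $\tau$ with limiting probability
$$U(\tau)=(1+\tau)e^{-\tau}.$$

### 3.2. Main Results

For $\lambda\ge e/2$, let $\tau(\lambda)$ be the unique solution in $(0,1]$ of
$$\lambda\,\tau\,(1+\tau)\,e^{-\tau}=1,$$
and let $u(\lambda)=U(\tau(\lambda))$. Thus $u(e/2)=2/e$, and $u$ increases to $u(\infty)=1$, with $\tau(\infty)=0$. For $\lambda<e/2$, let $\tau(\lambda)=\infty$ and $u(\lambda)=0$. The *core* $\mathcal C_\ell(\lambda)$ is the set of members in layer $\ell$ whose stay lasts longer than $\tau(\lambda)$. Its expected size is $(u(\lambda)+o(1))m_\ell$.

An *epoch of strength $\lambda$* is an interval $I\subseteq[L]$ such that $\delta|I|\to\infty$ and $m_\ell/m_*\to\lambda$ uniformly on $I$. We average over an epoch by writing
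$$\langle X_\ell\rangle=\frac1{|I|}\sum_{\ell\in I}\frac{\mathbb E X_\ell}{m_\ell}.$$

**Theorem 3.1 (Resolution limit).** *Consider an epoch of strength $\lambda\in(0,\infty)$, with $\lambda\neq e/2$. Let $\pi_\ell=\mathbb E[\mathbf 1_{S_\ell}\mid A]$ be the vector of posterior membership probabilities under the true model. Then*
$$\big\langle\|\pi_\ell-\mathbf 1_{\mathcal C_\ell(\lambda)}\|^2\big\rangle\to0\qquad\text{and}\qquad \min_{\widehat S}\big\langle|\widehat S_\ell\ominus S_\ell|\big\rangle\to1-u(\lambda),$$
*where the minimum is over all estimators that use $A$ and the model parameters.*

In particular, if $\lambda<e/2$, the Cauchy–Schwarz inequality shows that any estimate with $O(m_\ell)$ nodes contains only $o(m_\ell)$ members on average. This holds however large the community is at other times.

**Theorem 3.2 (Efficient tracking).** *Fix $\lambda_0>e/2$ and $\eta>0$. There is an algorithm with input $(A,p,q,\delta)$ that runs in time polynomial in $n$ and $L$ and has the following property. Let $J$ be an interval of layers with*
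$$\min_{\ell\in J}m_\ell\ge\lambda_0m_*\qquad\text{and}\qquad \max_{\ell\in J}\frac{m_\ell}{\sqrt{nm_*}}\to\infty,$$
*and let $I\subseteq J$ be an epoch of strength $\lambda\le\infty$. Then whp the output satisfies*
$$|\widehat S_\ell\ominus S_\ell|\le(1-u(\lambda)+\eta)\,m_\ell$$
*in all layers of $I$ except for $O(1/\delta)$ layers at its ends.*

The next result, which we prove in Appendix B, is evidence that one cannot simply drop the assumption that the community is large at some time.

**Proposition 3.3.** *Suppose that $m_\ell=\lambda m_*$ for all $\ell$ and a fixed $\lambda$, that $n^{c}\le m_*\le n^{2/3-c}$, and that $1\le\delta L\le n^{o(1)}$. Let $\mathbb E_0$ and $\mathrm{Var}_0$ refer to the model in which every edge has probability $q$. Then every polynomial $F(A)$ of degree $n^{o(1)}$ satisfies $|\mathbb EF-\mathbb E_0F|\le o(1)\sqrt{\mathrm{Var}_0F}$.*

Our last result concerns the LECS prior, which knows neither $\delta$ nor the sizes.

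**Theorem 3.4 (LECS posterior).** *Suppose that $L\log n=o(m_*h)$. Let $(S'_\ell)$ be a sample from the posterior that combines the two-community LECS prior with the likelihood of Section 3.1. In an epoch of strength $\lambda\in(e/2,\infty)$, the following statements hold.*

*(a) The sample contains the core: $\langle|\mathcal C_\ell(\lambda)\setminus S'_\ell|\rangle\to0$.*

*(b) Fix $\varepsilon>0$ and divide the epoch into blocks of $\lceil\varepsilon/\delta\rceil$ layers. Whp, in every block, only $O(m_*)$ nodes belong to $S'_\ell$ in at least three quarters of the layers.*

For example, suppose that $np$ and $nq$ are constants and that $\delta=n^{-2/5}$. Up to logarithmic factors, $m_*$ is $n^{3/5}$ and $\sqrt{nm_*}$ is $n^{4/5}$. A community that shrinks from size $n/2$ can be followed optimally in polynomial time until its size is $(e/2)m_*$. By contrast, a community whose size is always $1000\,m_*$ is invisible to low-degree polynomials over $n^{o(1)}$ units of time.

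## 4. A Continuum Description of Tracking

The following heuristic motivates our definitions. A node needs a log-likelihood ratio of about $h$ to stand out from the nonmembers. If we know a fraction $\varphi(t)$ of the community at time $t$, then a member gains this evidence at rate $\lambda\varphi(t)h$. We can therefore identify a member with stay $(a,z)$ if $\lambda\int_a^z\varphi>1$.

Let $\nu$ be the measure $e^{-(z-a)}\,da\,dz$ on $\{a<z\}$. By (3.1), its restriction to $\{a<t<z\}$ is the limiting law of the stay of a member at time $t$. Define
$$(\Phi_\lambda\varphi)(t)=\nu\Big\{(a,z):a<t<z,\ \lambda\int_a^z\varphi>1\Big\}.$$
The map $\Phi_\lambda$ sends a constant $x>0$ to the constant $f_\lambda(x)=U(1/(\lambda x))$. The function $\tau U(\tau)$ increases up to $\tau=(1+\sqrt5)/2$ and then decreases. Therefore, for $\lambda\in[e/2,\infty]$, the set $\{x>0:f_\lambda(x)>x\}$ is an open interval with right endpoint $u(\lambda)$. This interval grows with $\lambda$.

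The constant $e/2$ enters our proofs through the next two lemmas.

**Lemma 4.1.** *For each $\lambda>e/2$, there exist $H<\infty$ and a $1$-Lipschitz function $\varphi:\mathbb R\to[0,1]$ that is positive exactly on $(0,H)$ and satisfies*
$$\Phi_\lambda\varphi\ge\varphi+e^{-H}\quad\text{on }[0,H].$$
*Its maximum $x_0$ satisfies $f_\lambda(x_0)>x_0$.*

*Proof.* For $\varphi\in L^2[0,H]$, let
$$\Psi(\varphi)=\int_{0<a<z<H}\Big(\lambda\int_a^z\varphi-1\Big)_+d\nu-\frac\lambda2\|\varphi\|_2^2 .$$
The first term is at most $\lambda\sqrt H\|\varphi\|_2$, and it is weakly sequentially continuous by dominated convergence. Hence $\Psi$ has a maximizer $\varphi$. The constant function $2/e$ gives
$$\Psi(\varphi)\ge H\int_1^\infty\Big(\frac{2\lambda s}e-1\Big)e^{-s}ds-\frac{2\lambda H}{e^2}-O(1)=\frac{2H}{e^2}\Big(\lambda-\frac e2\Big)-O(1).$$
We fix $H$ large enough that $\Psi(\varphi)>0$.

Let $O=\{0<a<z<H:\lambda\int_a^z\varphi>1\}$ and $\psi(t)=\nu\{(a,z)\in O:a<t<z\}$. Then $\Psi(\varphi)=\lambda\int\varphi\psi-\nu(O)-\frac\lambda2\|\varphi\|_2^2$, so
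$$\Psi(\psi)\ge\frac\lambda2\|\psi\|_2^2-\nu(O)=\Psi(\varphi)+\frac\lambda2\|\psi-\varphi\|_2^2 .$$
Therefore $\varphi=\psi$. Both marginals of $\nu$ are Lebesgue measure, so $\psi$ is $1$-Lipschitz on $\mathbb R$.

Because $\Psi(\varphi)>0$, the set $O$ is nonempty, so $\lambda\int_0^H\varphi>1$. Thus $O$ contains all pairs with $0<a<z<H$ that are close to $(0,H)$, and $\varphi>0$ on $(0,H)$. The pairs with $a<0$ and $z>H$ have measure $e^{-H}$. For $t\in[0,H]$, they count toward $\Phi_\lambda\varphi(t)$ but not toward $\psi(t)$. The last claim follows from $\Phi_\lambda\varphi\le f_\lambda(x_0)$. ∎

**Lemma 4.2.** *We have $\frac12\int_0^\infty(1-u(\lambda)^2)\,d\lambda=1$.*

*Proof.* For $\lambda\ge e/2$, let $F(\lambda)=\lambda u(\lambda)^2/2-e^{-\tau(\lambda)}$. Then $F(e/2)=0$. Because $U'(\tau)=-\tau e^{-\tau}$ and $\lambda\tau u=1$, we have $F'=u^2/2$. The integral up to $\Lambda$ is therefore
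$$\frac\Lambda2-F(\Lambda)=\frac\Lambda2\big(1-u(\Lambda)^2\big)+e^{-\tau(\Lambda)}.$$
This tends to $1$, because $1/\Lambda\le\tau(\Lambda)\le2/\Lambda$ and $1-U(\tau)^2\le\tau^2$. ∎

## 5. A Tracking Algorithm

We use the following bounds, which we prove in Appendix A. For $x\in[0,1]$, and with constants that depend only on $C_0$,
$$\frac{\Delta^2}{2p}\le D\le\frac{2\Delta^2}{q},\qquad d(q+x\Delta\|q)\ge cx^2D,\qquad d(p-x\Delta\|q)\ge(1-C\sqrt x)D.\tag{5.1}$$

### 5.1. Description of the Algorithm

The algorithm has parameters $\gamma\in(0,1/5)$, $\kappa,\varepsilon\in(0,1)$, and $K\in\mathbb N$. We divide the layers into *blocks* of $w=\lceil\varepsilon/\delta\rceil$ consecutive layers and ignore an incomplete last block. For a block $b$, let $m_b$ be the value of $m_\ell$ in its first layer, and let $M_b$ be the set of nodes that are members throughout $b$.

In Section 6, we need to vary the amount of data. A *snapshot* of a block is a graph that is drawn like a specified layer of that block, independently given $g$. The algorithm receives $v$ snapshots of each block, where $v/w$ is bounded away from $0$ and $\infty$. For the network $A$ itself, $v=w$. We set $\mu=m_*w/v$, so
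$$vD\mu=(\varepsilon+o(1))h.\tag{5.2}$$

In each block, we reserve two groups of $v'=\lfloor\gamma v\rfloor$ snapshots as *seed data* and two more as *carry data*. The other $v-4v'$ snapshots are the *main data*. When we test node $i$ on seed data or carry data, we read the pair $\{i,j\}$ from the first group if $i<j$ and from the second group if $i>j$.

The algorithm maintains a set $R_b$ for each block. Let $p'=p-4\gamma\Delta$ and $D'=d(p'\|q)$. Node $i$ *passes* the main test (respectively, the carry test) in block $b$ if $|R_b|\ge\kappa\mu$ and the edge density between $i$ and $R_b\setminus\{i\}$ in the corresponding data is at least $p'$.

**Algorithm 5.1.** Start with empty sets $R_b$. Apply the following rules, in a fixed order, until none of them changes any set.

1. *Seed.* Let $N_1=(n-1)v'$. If $i$ has at least $N_1q+2\sqrt{N_1qh}+h$ edges in the seed data of $b$, add $i$ to $R_b$.
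2. *Carry.* If $i\in R_b$ passes the carry test in $b$, add $i$ to $R_{b-1}$ and $R_{b+1}$.
3. *Recruit.* Let $W$ be an interval of at most $K$ blocks with
$$(v-4v')\,D'\sum_{b\in W}|R_b|\ge(1+\gamma)h.$$
If, for every $b\in W$, node $i$ is not in $R_b$ and passes the main test in $b$, add $i$ to $R_b$ for all $b\in W$.

Output $\widehat S_\ell=R_b$ for each layer $\ell$ of block $b$.

There are at most $nL$ additions, so the running time is polynomial.

**Proposition 5.2.** *Fix $\lambda_0>e/2$ and $\eta\in(0,1)$. There are parameters, with $\varepsilon\le\eta/7$, for which the following holds. Let $I\subseteq J$ be intervals of layers such that $m_\ell\ge\lambda_0\mu$ on $J$, $\delta|I|\to\infty$, and $m_\ell/\mu\to\lambda\le\infty$ uniformly on $I$. Suppose that either*

*(a) $\max_{\ell\in J}m_\ell/\sqrt{nm_*}\to\infty$, or*

*(b) the algorithm starts with $R_b=M_b$ in $K$ consecutive blocks of $J$.*

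*Then whp, for all blocks $b$ of $I$ except $O(1)$ blocks at its ends, and for all layers $\ell$ of $b$,*
$$|R_b\setminus M_b|\le\eta m_b\qquad\text{and}\qquad|R_b\cap\mathcal C_\ell(\lambda)|\ge(u(\lambda)-\eta)m_b .$$

### 5.2. Controlling the Tests

The sets $R_b$ depend on the data, but each adjacency entry is read on behalf of only one node. For seed data and carry data, this holds by construction. A main entry $\{i,j\}$ of block $b$ is read for $i$ only when $i\notin R_b$ and $j\in R_b$. Because $R_b$ only grows, it is never also read for $j$.

We can therefore generate a run as follows. We first sample $g$ and the seed data. For each node $i$, each block $b$, and each of the two tests, we take a Bernoulli$(p)$ sequence and a Bernoulli$(q)$ sequence, with all terms independent. When a test of $i$ first reads an entry, we supply the next unused term of the sequence whose parameter $g$ prescribes for that entry. This gives the correct joint law of $g$ and the output.

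Every test now sums an initial segment of each of its two sequences. If $|R_b|\ge\kappa\mu$, it uses at least $N_0=\kappa\mu v'/2$ terms in total. By (5.1) and (5.2), $N_0D'\ge ch$. In this section, constants can depend on the parameters of the algorithm.

For a Bernoulli$(q)$ sequence, let $X$ be the largest $N$ such that the first $N$ terms have mean at least $p'$, with $X=0$ if there is no such $N$. Ville's inequality, applied to the likelihood ratio of $p'$ to $q$, gives
$$\mathbb P(D'X\ge x)\le e^{-x}.\tag{5.3}$$
We call $i$ *regular* in block $b$ if the following conditions hold:

- Both of its Bernoulli$(q)$ sequences have $X<N_0$.
- In each of its four sequences, with parameter $\rho\in\{p,q\}$, the sum $\Sigma_N$ of the first $N$ terms satisfies $\Sigma_N\ge N\rho-\gamma\Delta(N+N_0)$ for all $N$.
- If $i$ is never a member during $b$, then the seed rule does not apply to it in $b$.

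The first condition fails with probability at most $2e^{-ch}$ by (5.3). For the second, take $s=2\gamma\Delta/p$ and apply Ville's inequality to the supermartingale $\exp(-s(\Sigma_N-N\rho)-Ns^2p/2)$. The failure probability is at most $4\exp(-2\gamma^2\Delta^2N_0/p)\le4e^{-ch}$. The third fails with probability at most $e^{-2h}$ by Bernstein's inequality. Thus, given $g$, a node is regular with probability $1-o(1)$.

Let $M_b^+$ be the set of nodes that are members in some layer of the blocks $b-1$, $b$, and $b+1$. From now on, $R_b$ denotes the final set.

**Lemma 5.3.** *Fix an open set $O\subseteq\{a<0<z\}$. Whp, every block $b$ with $m_b\ge\mu$ has the following properties.*

*(i) $|M_b|\ge(1-2\varepsilon)m_b$ and $|M_b^+|\le(1+4\varepsilon)m_b$.*

*(ii) At least $(\nu(O)-2\varepsilon)m_b$ nodes of $M_b$ are regular in all blocks within distance $K$ of $b$ and have their stay, measured from the start of $b$, in $O$.*

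*(iii) $|R_b\setminus M_b|\le7\varepsilon m_b$.*

*Proof.* The trajectories, sequences, and false seedings of different nodes are independent. Each count below is therefore binomial with mean $O(m_b)$. For fixed $\xi>0$, such a count deviates from its mean by $\xi m_b$ with probability at most $2e^{-cm_*}$. By (A2), we can take a union bound over all blocks, so it suffices to compute means.

We have $\mathbb E|M_b|=(e^{-\varepsilon}+o(1))m_b$ and $\mathbb E|M_b^+|\le(1+3\varepsilon+o(1))m_b$, which gives (i). Among the members at the start of $b$, an expected fraction $1-e^{-\varepsilon}+o(1)$ leave during $b$ or are irregular within distance $K$. Together with (3.1), this gives (ii).

For (iii), it suffices by (i) to show that $|R_b\setminus M_b^+|\le\varepsilon m_b$. Choose a constant $K'$ with $(K'-K)N_0D'\ge2h$. Let $V$ be the set of nodes that are members in some layer within $K'$ blocks of $b$, so $\mathbb E|V|=O(m_b)$. A node $i\in R_b\setminus M_b^+$ was seeded or passed a test in one of the blocks $b-1$, $b$, and $b+1$. It is never a member there, so it is irregular there. The expected number of nodes of $V$ that are irregular in these blocks is $o(m_b)$.

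Now let $i\in R_b\setminus V$. We trace its entry into $R_b$ backward through applications of the carry rule. This gives distinct consecutive blocks $b=b_0,b_1,\ldots,b_r$ such that $i$ passed the carry test in $b_1,\ldots,b_r$ and entered $R_{b_r}$ by another route. If $r>K'-K$, then $i$ passed $K'-K$ carry tests within distance $K'$ of $b$. Otherwise, it was seeded or recruited using only blocks within distance $K'$ of $b$.

All entries of $i$ in these blocks have parameter $q$. Therefore, either $i$ was falsely seeded in one of them, or its $4K'+2$ Bernoulli$(q)$ sequences in them satisfy $\sum D'X\ge(1+\gamma)h$. By (5.3), this sum is dominated by a sum of $4K'+2$ independent standard exponential variables. The probability of either event is thus at most $h^{O(1)}e^{-(1+\gamma)h}=o(e^{-h})$. The expected number of such nodes is $o(ne^{-h})=o(m_b)$. ∎

Let $x_b=|R_b\cap M_b|/m_b$. Given $\sigma>0$, we use (5.1) to choose $\gamma$ small enough that
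$$\liminf\,(1+\sigma)(1-4\gamma)D'/D>1+\gamma.\tag{5.4}$$
We also require that $8\varepsilon\le\gamma\kappa$.

**Lemma 5.4.** *Suppose that the conclusions of Lemma 5.3 hold and that $n$ is large. Let $\lambda'\ge1$, and let $W$ be an interval of at most $K$ blocks in which $m_b\ge\lambda'\mu$ and $x_b\ge\kappa$. Suppose that*
$$\lambda'\varepsilon\sum_{b\in W}x_b\ge1+\sigma.$$
*If $i$ is in $M_b$ and is regular in $b$ for all $b\in W$, then $i\in R_b$ for every block $b$ that is in $W$ or adjacent to $W$.*

*Proof.* Consider either test of $i$ against the final set $R_b$, where $b\in W$. It uses $N\ge N_0$ entries. By Lemma 5.3(iii), at most $8\varepsilon N/\kappa\le\gamma N$ of them have parameter $q$. By regularity, their sum is at least
$$Np-\gamma\Delta N-\gamma\Delta(N+2N_0)\ge Np'.$$
Thus $i$ passes both tests throughout $W$. By (5.2) and (5.4), $W$ satisfies the size condition of the recruit rule. The algorithm has stopped, so $i$ must already be in $R_b$ for some $b\in W$. The carry rule then gives the claim. ∎

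### 5.3. Proofs of Proposition 5.2 and Theorem 3.2

*Parameters.* Fix $\lambda_1\in(e/2,\lambda_0)$, and take $H$, $\varphi$, and $x_0$ from Lemma 4.1 for $\lambda_1$. The continuous function $f_{\lambda'}(x)-x$ is positive on the compact set
$$\{(\lambda',x):\lambda_0\le\lambda'\le\infty,\ x_0\le x\le u(\lambda')-\eta/8\},$$
so it is at least some $\zeta>0$ there. Choose $\sigma\in(0,x_0/2)$ with
$$\lambda_0(1/\lambda_1-3\sigma)\ge1+\sigma\qquad\text{and}\qquad 2\sigma/x_0\le\min\{\zeta/2,\eta/4\}.$$
Let $\kappa$ be the minimum of $\varphi$ on $[\sigma,H-\sigma]$, and choose $\gamma$ as in (5.4). Finally, let
$$\varepsilon=\min\Big\{\frac{\gamma\kappa}8,\frac\sigma{H+6},\frac{e^{-H}}3,\frac\eta7\Big\},\qquad K=\Big\lceil\frac{H+3/x_0}{\varepsilon}\Big\rceil.$$
We apply Lemma 5.3 to finitely many sets $O$. Part (iii) already gives the first claim of the proposition.

Let $Z=\{j\in\mathbb Z:\sigma\le j\varepsilon\le H-\sigma\}$. When the blocks $s+Z$ lie in $J$, let $\mathsf P(s)$ be the statement that $x_{s+j}\ge\varphi(j\varepsilon)$ for all $j\in Z$.

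*Step 1: $\mathsf P(s)$ holds for some $s$.* We have $\varphi\le1-e^{-H}\le1-3\varepsilon$, so it suffices to find $K$ consecutive blocks with $x_b\ge1-3\varepsilon$. In case (b), this follows from Lemma 5.3(i).

In case (a), (A3) gives $K$ consecutive blocks of $J$ with $m_b^2/(nm_*)\to\infty$. In such a block, the seed count of a node of $M_b$ has mean at least $N_1q+v'\Delta(|M_b|-1)$ and variance at most $C_0N_1q$. By (5.1) and (5.2),
$$\frac{(v'\Delta m_b)^2}{N_1qh}\ge\frac{c\,m_b^2}{nm_*}\to\infty\qquad\text{and}\qquad\frac{v'\Delta m_b}h\ge\frac{c\,m_b}{m_*}\to\infty.$$
By Chebyshev's inequality, the node is seeded with probability $1-o(1)$. Hence whp $x_b\ge1-3\varepsilon$ in these blocks.

*Step 2: $\mathsf P(s)$ implies $\mathsf P(s\pm1)$ within $J$.* We measure time from the start of block $s$. Let $b=s+j$ be a block of $J$ that is in or adjacent to $s+Z$. Consider a node of $M_b$ that is regular within distance $K$ and whose stay $(a,z)$ satisfies $\lambda_1\int_a^z\varphi>1$. Let $W$ consist of the blocks of $s+Z$ that lie inside this stay. Because $\varphi$ is $1$-Lipschitz and at most $1$,
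$$\varepsilon\sum_{b'\in W}x_{b'}\ge\int_a^z\varphi-2\sigma-(H+6)\varepsilon\ge\frac1{\lambda_1}-3\sigma\ge\frac{1+\sigma}{\lambda_0}.$$
The block $b$ is in or adjacent to $W$, so Lemma 5.4 puts the node in $R_b$. By Lemmas 5.3(ii) and 4.1,
$$x_b\ge(\Phi_{\lambda_1}\varphi)(j\varepsilon)-2\varepsilon\ge\varphi(j\varepsilon)+\varepsilon.\tag{5.5}$$
The right-hand side is at least $\varphi((j\mp1)\varepsilon)$, which proves $\mathsf P(s\pm1)$.

Thus $\mathsf P(s)$ holds throughout $J$. Taking $j\varepsilon$ within $\varepsilon$ of a maximizer of $\varphi$ in (5.5) gives $x_b\ge x_0$ for all blocks of $J$ at distance more than $K$ from its ends.

*Step 3: Amplification.* Choose a finite $\lambda'\in[\lambda_0,\lambda]$ such that $u(\lambda')\ge u(\lambda)-\eta/2$ and $m_b\ge\lambda'\mu$ on $I$ for large $n$. Suppose that $x_b\ge x\ge x_0$ on an interval of blocks of $I$. Let $b$ be at distance more than $K$ from the ends of this interval, and set
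$$y(x)=\frac1{\lambda'x}+\frac\sigma{x_0}+4\varepsilon.$$
A stay that contains $b$ and lasts longer than $y(x)$ contains an interval $W\ni b$ of $\lceil(1+\sigma)/(\lambda'x\varepsilon)\rceil\le K$ blocks. By Lemma 5.4, $R_b$ contains every node with such a stay that is regular within distance $K$. The function $U$ is $1$-Lipschitz, so Lemma 5.3(ii) gives
$$x_b\ge U(y(x))-2\varepsilon\ge f_{\lambda'}(x)-2\sigma/x_0.$$
As long as $x\le u(\lambda')-\eta/8$, this improves the lower bound by at least $\zeta/2$. After $O(1)$ repetitions, we can take $x\ge u(\lambda')-\eta/8$.

Because $\lambda'\tau(\lambda')u(\lambda')=1$, $\tau(\lambda')\le1$, and $u(\lambda')\ge2/e$, we then have
$$y(x)\le y^*:=\tau(\lambda')+\eta/4+\sigma/x_0+4\varepsilon.$$
One more repetition shows that $R_b$ contains at least $(U(y^*)-2\varepsilon)m_b\ge(u(\lambda')-\eta/2)m_b$ nodes of $M_b$ whose stays last longer than $y^*$. These nodes are in $\mathcal C_\ell(\lambda)$, because $y^*\ge\tau(\lambda)$. This proves Proposition 5.2. ∎

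To prove Theorem 3.2, we take $v=w$. Proposition 5.2 and Lemma 5.3(i) give
$$|R_b\ominus S_\ell|\le|R_b\setminus M_b|+|M_b^+|-|R_b\cap\mathcal C_\ell(\lambda)|\le(1-u(\lambda)+3\eta)m_\ell,$$
and we replace $\eta$ by $\eta/3$. ∎

## 6. Optimality of the Tracking Algorithm

We now prove Theorem 3.1. The idea is to add data gradually. At each stage, the accuracy of the algorithm limits how much new information the next data can carry. By Lemma 4.2, these limits add up to exactly the information that is needed to name the members. A more accurate estimator would make the total too small.

Let $m=\lambda m_*$ and $T=\delta|I|$. By cutting $I$ into shorter epochs, we can assume that $T\le h$. Fix a small $\eta>0$, and take the parameters of Proposition 5.2 for $\eta$ and $\lambda_0=e/2+\eta/2$. We run the algorithm on $I$ only, which we divide into $B=(1+o(1))T/\varepsilon$ blocks. In this section, $c$ and $C$ depend only on $C_0$ and $\lambda$.

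We call the layers in blocks $K+1,\ldots,B$ *hidden*. Let $G$ consist of the community assignments in all other layers, and let $\pi^G_\ell=\mathbb E[\mathbf 1_{S_\ell}\mid A,G]$.

### 6.1. An Upper Bound on the Recoverable Fraction

**Lemma 6.1.** *We have $\langle\|\pi^G_\ell\|^2\rangle\le u(\lambda)+o_\eta(1)$.*

*Proof.* We reveal snapshots in rounds. Each round adds one snapshot to every block, and we cycle through the $w$ layers of the block. The first $w$ rounds are the layers of $A$. Let $\mathcal D_r$ consist of $G$ and the first $r$ rounds. Given $G$, the layers of $A$ outside the blocks are independent of $g$ and the snapshots, so $\pi_\ell^G=\mathbb E[\mathbf 1_{S_\ell}\mid\mathcal D_w]$. Set
$$\Lambda=\eta^{-1/4},\qquad r_1=\lfloor\Lambda w/\lambda\rfloor,\qquad\mathcal M=\mathrm{MI}(g;\mathcal D_{r_1}\mid G).$$

*Step 1: An upper bound on $\mathcal M$.* After $r$ rounds, the effective strength is $\lambda_r=\lambda r/w$. If $\lambda_r<e/2+\eta$, let $u_r=0$ and $R_{r,b}=\emptyset$. Otherwise, let $u_r=u(\lambda_r)$ and run the algorithm on these $r$ rounds, starting with $R_b=M_b$ in the first $K$ blocks. We obtain $R_{r,b}$ by padding or trimming each output to $\lfloor u_rm\rfloor$ nodes.

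The set $R_{r,b}$ is a function of $\mathcal D_r$. By Proposition 5.2, the average over $b$ of $\mathbb E|R_{r,b}\setminus M_b|$ is at most $(2\eta+o(1))m$. This is uniform in $r\le r_1$, because the proposition applies along every sequence for which $r/w$ converges.

Let $\ell$ be the layer of block $b$ that round $r+1$ uses. For a pair $\alpha$ of nodes, let $\pi_\alpha=\mathbb P(\alpha\subseteq S_\ell\mid\mathcal D_r)$. The new entries are independent given $g$, so round $r+1$ adds at most $\sum_b\sum_\alpha\mathbb E\,\iota(\pi_\alpha)$ to the mutual information, where
$$\iota(x)=xD-d(q+x\Delta\|q)$$
is the information in one entry. By (5.1), $\iota(x)\le CD\sqrt{1-x}$ and $\iota(x)\le D(x-cx^2)$. We use the first bound for pairs inside $R_{r,b}$ and the second for all other pairs.

On average over $b$, the expected number of pairs that are inside $R_{r,b}$ but not inside $S_\ell$ is at most $(2\eta+o(1))m^2$. By the Cauchy–Schwarz inequality, the pairs inside $R_{r,b}$ therefore contribute at most $C\sqrt\eta\,Dm^2$ per block. Similarly, the average expected number of pairs that are inside $S_\ell$ but not inside $R_{r,b}$ is at most $\frac12(1-u_r^2+C\eta)m^2$ for large $n$. Define
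$$\Gamma_r=\frac1{Bm^2}\sum_b\mathbb E\sum_{\alpha\not\subseteq R_{r,b}}\pi_\alpha^2 .$$
The chain rule gives
$$\mathcal M\le BDm^2\sum_{r<r_1}\Big[\frac{1-u_r^2}2+C\sqrt\eta-c\,\Gamma_r\Big].$$
We have $BDm^2=(1+o(1))\,Tmh\,\lambda/w$, and $\lambda/w$ is the spacing of the numbers $\lambda_r$. Lemma 4.2 thus yields
$$\frac{\mathcal M}{Tmh}\le1+C\Lambda\sqrt\eta+o(1)-\frac{c}{w}\sum_{r<r_1}\Gamma_r.\tag{6.1}$$

*Step 2: A lower bound on $\mathcal M$.* Let $V$ be the set of nodes that are members in some hidden layer but in neither of the two layers that border the hidden layers. Note that $Tm/n\le\lambda he^{-h}\to0$. Given $G$, nodes belong to $V$ independently. By the Markov property and the bound on $\beta_\ell$, each one does so with probability at most $CTm/n$.

Let $Y$ be the union of the outputs after $r_1$ rounds, before padding or trimming, where we omit outputs with more than $2m$ nodes. Then $|Y|\le2Bm$. We apply the Donsker–Varadhan inequality conditionally on $G$, with the function $h|Y\cap V|$. Because $T\le h$, we obtain
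$$\mathcal M\ge h\,\mathbb E|Y\cap V|-2Bm\log(1+CT)=h\,\mathbb E|Y\cap V|-o(Tmh).$$

In expectation, $(e^{-\tau(\Lambda)}+o(1))Tm$ stays begin in a hidden layer and last longer than $\tau(\Lambda)$. Of these, $O(m)$ extend beyond the hidden layers. Another $O(T^2m^2/n)=o(m)$ belong to nodes with a second stay that meets the hidden or bordering layers. The rest belong to distinct nodes of $V$.

Each of these nodes that is not in $Y$ contributes at least $\tau(\Lambda)/\delta$ to $\sum_{\ell\in I}|\mathcal C_\ell(\Lambda)\setminus Y|$. By Proposition 5.2, this sum has expectation at most $(\eta+o(1))mT/\delta$. Because $1/\Lambda\le\tau(\Lambda)\le2/\Lambda$,
$$\frac{\mathcal M}{Tmh}\ge1-\frac2\Lambda-\Lambda\eta-o(1).\tag{6.2}$$

*Step 3: Comparison.* By (6.1) and (6.2), $w^{-1}\sum_{r<r_1}\Gamma_r\le C\eta^{1/4}$ for large $n$. Hence there is an $r\in[w,(1+\eta^{1/8})w]$ with $\Gamma_r\le C\eta^{1/8}$.

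For this $r$, and with $\ell$ as in Step 1, let $S^\circ_\ell$ be a conditionally independent copy of $S_\ell$ given $\mathcal D_r$. Let $N=|(S_\ell\cap S^\circ_\ell)\setminus R_{r,b}|$. The average over $b$ of $\mathbb E\binom N2$ is at most $\Gamma_rm^2$, so the average of $\mathbb EN$ is at most $\sqrt{2\Gamma_r}\,m+1$. Consequently, on average over $b$,
$$\mathbb E\big\|\mathbb E[\mathbf 1_{S_\ell}\mid\mathcal D_r]\big\|^2=\mathbb E|S_\ell\cap S^\circ_\ell|\le(u_r+C\eta^{1/16})m.$$
Two layers of one block satisfy $\mathbb E|S_\ell\ominus S_{\ell'}|\le C\varepsilon m$, so changing $\ell$ within the block changes the left-hand side by at most $C\sqrt\varepsilon\,m$. Replacing $\mathcal D_r$ by $\mathcal D_w$ can only decrease it. Finally, $u_r\le u(\lambda)+o_\eta(1)$, because $u$ is continuous at $\lambda$. ∎

### 6.2. Removing the Revealed Assignments

Bernstein's inequality and (5.1) give the following bound. If $\Sigma$ is a sum of $N$ independent Bernoulli variables with parameters at most $p$, and if $x\in(0,1]$, then
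$$\mathbb P(|\Sigma-\mathbb E\Sigma|>x\Delta N)\le2e^{-cx^2ND}.\tag{6.3}$$

**Lemma 6.2.** *If $\lambda>e/2$, one can compute from $A$ sets $\widetilde R_b$ of size $\lfloor u(\lambda)m\rfloor$ with $\langle|\widetilde R_b\setminus S_\ell|\rangle=o_\eta(1)$, where $b$ is the block that contains $\ell$.*

*Proof.* We hold out $\lceil\eta w\rceil$ layers of each block. For every choice of starting sets with at most $2m$ nodes in the first $K$ blocks, we run the algorithm on the remaining layers. We pad or trim each output to $\lfloor u(\lambda)m\rfloor$ nodes. This gives $e^{O(mh)}$ candidates. The *score* of a candidate is the number of held-out edges inside its sets, and $(\widetilde R_b)$ is a candidate with the largest score.

Each score involves the same number $N\ge c\eta Tm^2/\delta$ of entries. Given $g$ and the layers that are not held out, its mean is $N(p-y\Delta)$, where $y$ is the fraction of these entries whose ends are not both members. Because $T\to\infty$, (6.3) and a union bound show that, for *every* fixed assignment $g$,
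$$\mathbb P(\text{some score differs from its mean by more than }\eta\Delta N\mid g)\le e^{-c\eta^3Tmh}.\tag{6.4}$$

Whp, one candidate starts from the true sets $M_b$. By Proposition 5.2 with strength $(1-\eta)\lambda$, it has $y=o_\eta(1)$. By (6.4), so does the selected candidate. The average fraction of nonmembers in its sets in the held-out layers is at most $y$. By Lemma 5.3(i), the sets $S_\ell$ in one block differ by at most $6\varepsilon m_b$ nodes, which extends the bound to all layers. ∎

### 6.3. Proof of Theorem 3.1

Every estimator satisfies
$$\mathbb E|\widehat S_\ell\ominus S_\ell|\ge\sum_i\mathbb E\,\pi_{\ell,i}(1-\pi_{\ell,i})=m_\ell-\mathbb E\|\pi_\ell\|^2\ge m_\ell-\mathbb E\|\pi^G_\ell\|^2.$$
By Lemma 6.1, its error is at least $1-u(\lambda)-o(1)$. If $\lambda<e/2$, the same lemma gives $\langle\|\pi_\ell\|^2\rangle\to0$, and the empty set attains error $1$. This proves the theorem in that case.

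Let $\lambda>e/2$. Any set $R$ that is a function of $(A,G)$ satisfies
$$\mathbb E\|\pi_\ell^G-\mathbf 1_R\|^2=\mathbb E\|\pi^G_\ell\|^2-\mathbb E|R|+2\,\mathbb E|R\setminus S_\ell|.\tag{6.5}$$
First, let $R_b$ be the output of the algorithm on $A$ when it starts from $M_1,\ldots,M_K$, and replace $R_b$ by $\emptyset$ if it has more than $2m$ nodes. Lemma 6.1 and Proposition 5.2 show that the average of (6.5) is $o_\eta(1)$. Because (6.5) is nonnegative, they also show that $\langle|R_b|\rangle\le u(\lambda)+o_\eta(1)$. Proposition 5.2 then gives $\langle|R_b\ominus\mathcal C_\ell(\lambda)|\rangle=o_\eta(1)$.

By Lemma 6.2, the average of (6.5) is also $o_\eta(1)$ for $R=\widetilde R_b$. The triangle inequality gives
$$\langle|\widetilde R_b\ominus\mathcal C_\ell(\lambda)|\rangle=o_\eta(1),\tag{6.6}$$
so $\widetilde R_b$ has error $1-u(\lambda)+o_\eta(1)$. Because $\widetilde R_b$ is a function of $A$, Jensen's inequality gives
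$$\mathbb E\|\pi_\ell-\mathbf 1_{\widetilde R_b}\|^2\le\mathbb E\|\pi^G_\ell-\mathbf 1_{\widetilde R_b}\|^2.$$
Hence $\langle\|\pi_\ell-\mathbf 1_{\mathcal C_\ell(\lambda)}\|^2\rangle=o_\eta(1)$. Letting $\eta\to0$ completes the proof. ∎

## 7. Posterior Sampling with the LECS Prior

We recall the two-community LECS prior $\mathbb Q$ of [1]. In the first layer, the size of the community is uniform on $\{0,\ldots,n\}$, and its members are uniform given the size. In each later layer, the two communities of the previous layer are updated independently. If one of them has $N$ nodes, then exactly $j$ of them move with probability
$$\int_0^1\frac{x^j}{1+x+\cdots+x^N}\,dx\ge\frac1{(N+1)(j+1)}\ge\frac1{(n+1)^2},$$
and the movers are uniform given $j$.

*Proof of Theorem 3.4.* We use a prior-mass argument of the kind that Schwartz introduced [17]. Under the true law $\mathbb P$, the initial members and the movers are also uniform given their numbers. Hence $\mathbb Q(g)\ge(n+1)^{-4L}\,\mathbb P(g)$ for all $g$, and the same bound holds for the two marginal laws of $A$. The joint law of $A$ and a posterior sample $g'$ therefore satisfies
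$$\mathbb P(A)\,\mathbb Q(g'\mid A)\le(n+1)^{4L}\,\mathbb Q(g')\,\mathbb P(A\mid g').$$
We keep the setting of Section 6, and we note that $(n+1)^{4L}=e^{o(mh)}$. It follows that

> $(\ast)$ if an event for $(g',A)$ has probability at most $e^{-mh}$ under $\mathbb P(\cdot\mid g')$ for every fixed $g'$, then whp it does not occur for the posterior sample.

(a) Apply $(\ast)$ to the event in (6.4). Whp, the score of $(\widetilde R_b)$ is within $\eta\Delta N$ of its means under both $g$ and $g'$. Its values of $y$ under $g$ and $g'$ thus differ by at most $2\eta$. Therefore, $|\widetilde R_b\setminus S'_\ell|/m$ has average $o_\eta(1)$ over the held-out layers.

The core changes by at most $C\varepsilon m$ nodes in expectation within a block. By (6.6), the average of $\mathbb E|\mathcal C_\ell(\lambda)\setminus S'_\ell|/m$ over the held-out layers is therefore $o_\eta(1)$. We repeat this argument for $O(1/\eta)$ choices of held-out layers that cover each layer once or twice, and we then let $\eta\to0$.

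(b) Let $k=\lceil C_1m\rceil$ and $N=\lceil\varepsilon/\delta\rceil\binom k2$. Consider the event that, in some block, the number of edges inside some $k$-node set differs from its mean by more than $\Delta N/8$. By (6.3), its probability under any fixed assignment is at most
$$2L\exp(kh-c\,\varepsilon C_1^2mh)\le e^{-mh}$$
if $C_1=C_1(\varepsilon)$ is large. By $(\ast)$, whp this event occurs for neither $g$ nor $g'$. The two means then differ by at most $\Delta N/4$ for every block and every $k$-node set.

Whp $|S_\ell|\le2m$ throughout $I$, so every mean under $g$ is less than $N(q+\Delta/4)$ when $C_1\ge5$. Suppose that $k$ nodes each belong to $S'_\ell$ in at least three quarters of the layers of a block. Then each pair of them is in $S'_\ell$ in at least half of the layers. Their mean under $g'$ is at least $N(q+\Delta/2)$, which is a contradiction. ∎

## 8. Conclusions and Discussion

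We showed that a small community with slowly changing members has a sharp resolution limit at $mD=(e/2)\,\delta\log(n/m)$. Above this limit, the data identify the members with long stays and essentially no others. The statistical limit depends only on the current size of the community. The computational difficulty appears to depend on its history, because one period of large size lets a simple algorithm attain the limit. This gives a further reason to follow Faust, Amini, and Porter [1] in using models that let the same community be large at one time and small at another.

Our results have several limitations. We considered one community in a homogeneous background, with known edge probabilities, a bounded ratio $p/q$, and $\delta\to0$. Proposition 3.3 concerns polynomials and is not a proof of computational hardness. Theorem 3.4 does not bound the number of short-lived false members in a posterior sample, and it says nothing about the mixing time of samplers. We also did not determine the thresholds of the posteriors for the priors of [2, 3]. It would be especially interesting to know whether Gibbs sampling with the LECS prior follows a shrinking community as far as Algorithm 5.1 does.

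## Appendix A. Proof of the Bounds (5.1)

The function $y\mapsto d(y\|q)$ and its derivative vanish at $q$. Its second derivative is $1/(y(1-y))\ge1/p$ on $(q,p)$. Hence $d(q+x\Delta\|q)\ge x^2\Delta^2/(2p)$. The chi-squared bound gives $D\le\Delta^2/(q(1-q))\le2\Delta^2/q$. Together with $p\le C_0q$, these facts prove the first two claims.

For the third, we integrate the derivative over $[p-x\Delta,p]$. If $p\le3/4$, the derivative is at most $4\Delta/q$, so the integral is at most $CxD$. If $p>3/4$, then $D\ge1/32$ and the derivative is at most $\log C_0-\log(1-y)$. The integral is then at most $x\log(eC_0/x)\le C\sqrt x\,D$. ∎

## Appendix B. Proof of Proposition 3.3

We follow the standard low-degree calculation [18]. Let $m=\lambda m_*$, $T=\delta L$, and $\chi=\Delta^2/(q(1-q))\le CD$, and let $k$ be the degree of $F$. Products of distinct standardized adjacency entries form an orthonormal basis under $\mathbb E_0$. Under $\mathbb E$, a product of $j$ entries has mean $\chi^{j/2}$ times the probability that all $j$ entries join two members. By the Cauchy–Schwarz inequality,
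$$(\mathbb EF-\mathbb E_0F)^2\le\mathrm{Var}_0F\cdot\sum_{j=1}^k\chi^j\,\mathbb E\binom Nj,$$
where $N$ is the number of entries that join two members under both of two independent assignments.

We have $N\le LX^2$, where $X$ counts the nodes that are members at some time in each of the two assignments. The variable $X$ is binomial with mean $a\le4T^2m^2/n$. The inequality $\mathbb EX^j\le a\,\mathbb E(X+1)^{j-1}$ and induction give $\mathbb EX^j\le(a+j)^j$. Because $\chi L\le CTh/m_*$, the sum is at most
$$\sum_{j=1}^k\Big(\frac{CTh\,(a+2k)^2}{m_*}\Big)^j.$$
The ratio of this geometric series is at most $n^{o(1)}(m_*^3/n^2+1/m_*)$, which tends to $0$. ∎
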